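# Collaborative Adversarial Linear Bandits over One-Bit Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial linear bandits on a network of $N$ agents. Each agent receives bandit feedback on its own loss vector, is judged on the average of all loss vectors, and can send $B$ bits to each neighbor per round. For finitely many actions in $\mathbb R^d$, the best known $T$-round regret is $\tilde O(\sqrt{(\rho^{-1/2}+1/N)dT})$, where $\rho$ is the spectral gap of the communication matrix. This bound uses messages of order $d$ real numbers and exceeds the known lower bound by a factor of up to $\sqrt d$. We propose an algorithm in which agents average the scalar losses of common *virtual* actions while playing independent real ones. With accelerated gossip, its regret is $\tilde O(\sqrt{(\rho^{-1/2}+d/N)T}+d/(B\sqrt\rho))$ for every $B\ge1$, which closes the gap. Using a spanning tree of a graph of diameter $\Delta$, its regret is $\tilde O(\sqrt{(\Delta+d/N)T}+d/B)$. We prove that this rate is minimax optimal up to logarithmic factors.

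## I. Introduction

Adversarial linear bandits model repeated decisions, such as routing or recommendation, whose losses are linear in known features and change arbitrarily over time. The learner sees only the loss of the action it takes, and competes with the best fixed action.

This paper concerns the version in which the loss is spread over a network. Each of $N$ agents has its own loss sequence, and all want to do well on the average. For example, consider base stations that seek a radio configuration suited to a whole region. Each station measures only local interference, and only for the configuration it is trying. Together they could test $N$ configurations per round, but their control channel carries just a few bits.

Qiu, Zhang and Cesa-Bianchi [2] introduced the linear version of this problem. With messages of $O(d)$ real numbers, they proved the upper and lower bounds
$$\tilde O\Big(\sqrt{(d\rho^{-1/2}+d/N)T}\Big)\qquad\text{and}\qquad\Omega\Big(\sqrt{(\rho^{-1/2}+d/N)T}\Big).$$
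Two questions remain. Which bound is the truth, and must the messages grow with $d$? Stretching each of their messages over $d/B$ rounds creates a delay that costs about $\sqrt{dT/B}$. For constant $B$, this erases the speedup in $N$.

Our starting point is the stochastic algorithm of Moradipari, Ghavamzadeh and Alizadeh [1]. There, all agents evaluate the same action. By linearity, averaging *one scalar* then measures the global parameter, and a consensus phase of logarithmic length makes the averaging error harmless. In the adversarial problem, actually playing a common action is too costly: if all local losses coincide, the network becomes a single player, with regret $\Omega(\sqrt{dT})$. We therefore make the common action virtual. It is a random vector at which every agent evaluates its local loss estimate. The averaged scalars are used to tilt an outdated sampling distribution, from which agents draw their real actions independently.

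Our contributions are as follows. We show that the lower bound of [2] is the true rate. We attain it for every $B\ge1$, up to an additive term that depends only polylogarithmically on $T$. This is new even for multi-armed bandits. We also prove that an additive $d/B$ is unavoidable. Together, these results determine the minimax regret up to logarithmic factors on every graph for long horizons. They determine it at all horizons on complete graphs and on graphs with a bottleneck.

### A. Related work

**Adversarial Linear Bandits.** Exponential weights with least-squares loss estimates gives a single player regret $O(\sqrt{dT\log K})$ with $K$ actions [3], [4]. The cooperative versions in [5], [6] give all agents the same losses, so each agent could learn alone.

**Multi-agent Bandits with Heterogeneous Losses.** Stochastic bandits with a network-averaged objective appear in [7] and [1]. The latter takes its Chebyshev consensus procedure from [8]. For adversarial $K$-armed bandits, [9] obtained regret of order $T^{2/3}$. Building on the blocking method of [10], the work [2] improved this to the optimal $\tilde O(\sqrt{(\rho^{-1/2}+K/N)T})$, using $K$ real numbers per message. It is the closest work to ours.

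**Limited Communication.** For decentralized online convex optimization, [11] combines Chebyshev consensus with compression, and [12] also treats bandit feedback. Bit-limited links are studied in [13] under a different notion of regret. In [11] and [13], compression multiplies the $\sqrt T$ term. Such a factor is necessary when each gradient is encoded separately [14], whereas our encoders have memory. Bit constraints in distributed stochastic linear bandits are studied in [15].

**Borrowed Techniques.** We use random sign sketches [16], dyadic decompositions of running sums [17], and interleaved learners for delayed feedback [18]. Using a little timely information to cancel the variance term of exponential weights is related to learning with queried hints [19].

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. For a distribution $\pi$ on actions, $\pi f$, $\mathrm{Var}_\pi$ and $\mathrm{Cov}_\pi$ denote mean, variance and covariance. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NKT)$ and, for gossip, of $\log(2/\rho)$. Constants are universal and not optimized.

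## II. Problem Setting

The $N\ge2$ agents are the nodes of a connected undirected graph $G$ of diameter $\Delta$. They share a set $\mathcal D$ of $K\geq2$ actions that spans $\mathbb R^d$, and they know $N$ and $T$.

**Local and Global Bandit Problems.** In round $t$, agent $i$ plays $x_t^i\in\mathcal D$ and observes only $r_t^i=\langle x_t^i,\theta_t^i\rangle$. The global loss vector is $\mu_t=\frac1N\sum_i\theta_t^i$. The regret is that of the worst agent:
$$R(T)=\max_i\ \max_{x_\star\in\mathcal D}\ \mathbb E\sum_{t=1}^T\langle x_t^i-x_\star,\mu_t\rangle .$$
The $d$-armed bandit is the case $\mathcal D=\{e_1,\dots,e_d\}$.

**Network Structure.** After each round, every agent sends a string of $B\ge1$ bits to each neighbor. It arrives before the next round. For gossip, we are also given a symmetric doubly stochastic matrix $W$ whose off-diagonal entries vanish outside the edges of $G$. Its eigenvalues satisfy $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$, and $\rho=1-|\lambda_2|$.

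**Assumption 1.** The vectors $\theta_t^i$ are fixed before play, and $|\langle x,\theta_t^i\rangle|\le1$ for all $x\in\mathcal D$.

**Assumption 2.** The agents have private randomness and a common random seed.

Assumption 1 is the one made in [2]. Remark IV.3 removes the common seed.

By the Kiefer–Wolfowitz theorem [20], some distribution $\pi_0$ on $\mathcal D$ has an invertible second moment matrix $V_0$ with $\|x\|^2_{V_0^{-1}}\le d$ on $\mathcal D$. Replacing $x$ by $V_0^{-1/2}x$ and $\theta$ by $V_0^{1/2}\theta$, we may assume
$$\sum_x\pi_0(x)xx^\top=I,\qquad\|x\|\le\sqrt d\ \text{ on }\mathcal D,\qquad\|\theta_t^i\|\le1.\tag{1}$$
The last inequality holds because $\|\theta\|^2=\sum_x\pi_0(x)\langle x,\theta\rangle^2$.

## III. Algorithm Description

We call our algorithm multi-agent tilted exponential weights (MA-TEW). It uses the network only to average scalars.

For $\tau\ge1$ and $c>0$, a *$(\tau,c)$-consensus procedure* is a deterministic protocol with the following property. If each agent holds $m$ numbers in $[-NT^2,NT^2]$, then within $\tau+cm$ rounds all agents output the **same** $m$ numbers, each within $1/(dT)$ of the corresponding average. Throughout, let
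$$\Lambda=\lceil\log_2(64Nd^2T^2)\rceil .$$

**Lemma III.1.**

*(a) Given $k$ edge-disjoint rooted spanning trees of depth at most $h$, there is a consensus procedure with $\tau=O(h+\Lambda/B)$ and $c=O(\Lambda/(kB))$. One can always take $k=1$ and $h=\Delta$.*

*(b) Accelerated gossip gives a consensus procedure with $\tau=O(\Lambda/\sqrt\rho)$ and $c=O\big(\tau(\Lambda+\log(1/\rho))/B\big)$. The only network information an agent needs is $N$, $|\lambda_2|$ and its own row of $W$.*

*Proof.* Each agent rounds its inputs to multiples of $1/(dT)$, then shifts and scales them to integers in $[0,M]$, where $M=2NdT^3$. It suffices for everyone to learn the integer sums exactly.

(a) Each sum fits in $\beta=\lceil\log_2(NM+1)\rceil=O(\Lambda)$ bits. Assign at most $\lceil m/k\rceil$ numbers to each tree, and concatenate their $\beta$-bit fields into one integer. This integer has at most $g=\lceil\lceil m/k\rceil\beta/B\rceil$ digits in base $2^B$.

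A node at depth $e$ sends the $j$-th least significant digit of its subtree sum to its parent in round $h-e+j$, and stores the carry. Its children sent their $j$-th digits one round earlier, and no field overflows. The root then pipelines the sum down the tree. This takes at most $2(h+g-1)\le2h+2(m/k+1)\beta/B$ rounds. A breadth-first tree has depth at most $\Delta$.

(b) Let $\lambda=\max\{|\lambda_2|,1/2\}$, and let $\mathsf T_j,\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. Let $Q$ be the least integer with $\sigma:=\mathsf T_Q(1/\lambda)\ge8N^2M$.

Write $1/\lambda=\cosh y$ with $y>0$. Since $\cosh y\le e^{y^2/2}$, we have $y^2\ge2(1-\lambda)\ge\rho$. As $\mathsf T_j(1/\lambda)=\cosh(jy)$, this gives $Q=O(\Lambda/\sqrt\rho)$. Also $\mathsf T_{j+1}(1/\lambda)\le4\mathsf T_j(1/\lambda)$, so $\sigma\le32N^2M$.

Given an integer input vector $a_0\in[0,M]^N$, the agents compute
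$$a_1=Wa_0/\lambda,\qquad a_{j+1}=2W\hat a_j/\lambda-a_{j-1},$$
where $\hat a_j$ is $a_j$ rounded entrywise to multiples of $\delta=1/(16N^2Q^2)$. By induction,
$$a_j=\mathsf T_j(W/\lambda)a_0+\sum_{l=1}^{j-1}\mathsf U_{j-1-l}(W/\lambda)\zeta_l,\qquad\zeta_l=2W(\hat a_l-a_l)/\lambda .$$
Here $\|\zeta_l\|\le4\sqrt N\delta$. We have $|\mathsf U_l|\le l+1$ on $[-1,1]$, and $\mathsf U_l(\cosh y)=\sum_{e=0}^l\exp((l-2e)y)\le(l+1)\cosh(ly)$. For $j\le Q$, the sum over $l$ therefore has norm at most $4Q^2\sigma\sqrt N\delta\le\sigma/(4N)$.

Let $\bar a$ be the mean of the entries of $a_0$. Since $|\mathsf T_Q|\le1$ on $[-1,1]$,
$$\|\mathsf T_Q(W/\lambda)a_0-\sigma\bar a\mathbf 1\|\le\sqrt NM\le\sigma/(8N).$$
Every entry of $Na_Q/\sigma$ is thus within $3/8$ of the integer $N\bar a$, and rounding recovers it.

Finally, $\|a_j\|\le\sigma(\sqrt NM+1)$, so each transmitted value fits in $\beta'=O(\Lambda+\log Q)$ bits. Processing $m$ inputs together takes $Q\lceil m\beta'/B\rceil$ rounds. ∎

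Fix a $(\tau,c)$-consensus procedure. With $C_0=2^{23}$, set
$$b=\max\{C_0\Lambda^5,\lceil\tau/(c\Lambda)\rceil\},\qquad q=\lceil\tau+c\Lambda b\rceil .$$
A *block* consists of $q$ rounds, which suffice to average $\Lambda b$ numbers. An *episode* consists of $L$ blocks, where $L\in\{1,2,4,\dots\}$ is minimal with $Lb\ge d$. It lasts $H=qL$ rounds. The learning and exploration rates are
$$\eta=\min\left\{\sqrt{\frac{\log K}{(q+d/N)T}},\ \frac1{C_0\Lambda^4H},\ \frac N{4d}\right\},\qquad\alpha=\frac{2\eta d}N\le\frac12 .\tag{2}$$
If $\eta<1/T$, our bound will be trivial and the agents play arbitrarily. We assume otherwise, so $H\le1/\eta\le T$. The following two activities run concurrently.

**Exploration-exploitation.** During episode $s$, the agents hold a fixed reference distribution
$$\pi=(1-\alpha)w+\alpha\pi_0,\qquad w(x)\propto\exp\big(-\eta\langle x,y_{s-2}+y_{s-4}+\cdots\rangle\big).\tag{3}$$
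Here $y_{s'}$ is their common estimate of the global loss vector summed over episode $s'$, and $y_{s'}=0$ for $s'\le0$.

In block $n\in\{1,\dots,L\}$ they also hold a common *tilt* $\psi_n:\mathcal D\to[-\frac14,\frac14]$, defined below. In every round of the block, each agent independently samples its action from
$$p_n(x)=\pi(x)\big(1-\psi_n(x)+\pi\psi_n\big).\tag{4}$$
This is a probability distribution, and $p_n\ge\pi/2$. Agent $i$ forms the local estimate
$$\hat\theta_t^i=V_n^{-1}x_t^i\,r_t^i,\qquad V_n=\sum_xp_n(x)xx^\top.\tag{5}$$
For an interval $J$ of blocks, let $S_J^i$ be the sum of $\hat\theta_t^i$ over its rounds, and let $S_J=\frac1N\sum_iS_J^i$.

**Communication.** There are two streams. The *slow stream* averages the $d$ coordinates of the episode totals $S^i_{[1,L]}$ during the following episode, at most $b$ per block. Its output is $y_s$.

The *fast stream* handles dyadic intervals $J=\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$ and $(a+2)2^j<L$. When $J$ ends, the common seed supplies $m_J=b|J|$ fresh independent uniform vectors $\xi_{J,l}\in\{-1,1\}^d$. These are the virtual actions. During the next $|J|$ blocks, the agents average the scalars $\langle\xi_{J,l},S_J^i\rangle$, at a rate of $b$ per block. With exact averages they would obtain
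$$\hat S_J=\frac1{m_J}\sum_{l=1}^{m_J}\xi_{J,l}\langle\xi_{J,l},S_J\rangle .\tag{6}$$
Let $\tilde S_J$ be the same expression computed from the consensus outputs.

Call $J$ *ready* in block $n$ if $(a+2)2^j<n$, that is, if its transmission has finished. Let $\mathcal J_n$ be the family of ready intervals that are maximal under inclusion. The tilt is
$$\psi_n(x)=\operatorname{clip}_{[-1/4,\,1/4]}\Big(8\eta\sum_{J\in\mathcal J_n}\langle x,\tilde S_J\rangle\Big).\tag{7}$$

> **Algorithm 1: MA-TEW (agent $i$)**
>
> For each episode $s=1,2,\dots$, compute $\pi$ by (3). Then, for each block $n=1,\dots,L$:
>
> 1. Compute $\psi_n$ and $p_n$ by (7) and (4).
> 2. In each round, play an independent $x_t^i\sim p_n$ and compute $\hat\theta_t^i$ by (5).
> 3. During the same rounds, run consensus on the next $b$ coordinates of the previous episode's total, and on the next $b$ scalars of every dyadic interval in transmission.

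All agents receive identical consensus outputs, so they compute identical $\pi$, $p_n$ and $V_n$. None of these objects is ever transmitted.

**Lemma III.2.** *Each block carries at most $\Lambda b$ numbers. The family $\mathcal J_n$ partitions $\{1,\dots,n-2\}$, and $|\mathcal J_n|\le\min\{\Lambda,d\}$.*

*Proof.* The case $L=1$ is immediate. Otherwise $L<2d/b\le d$. There are at most $\log_2L$ interval lengths, and at most one interval of each length is in transmission at a time. A block thus carries at most $b(1+\log_2L)\le\Lambda b$ numbers.

Every ready interval lies in $\{1,\dots,n-2\}$, and every singleton in that set is ready. Dyadic intervals are nested or disjoint, so the maximal ready ones form a partition. In particular, $|\mathcal J_n|\le L\le d$.

Fix $j$ and let $u=\lfloor(n-1)/2^j\rfloor$. The interval with index $a$ is ready exactly when $a\le u-2$. If $a\le u-4$, its parent is ready too, because $(\lfloor a/2\rfloor+2)2^{j+1}\le(a+4)2^j<n$. Each length therefore contributes at most two maximal intervals, and $|\mathcal J_n|\le2\log_2d\le\Lambda$. ∎

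## IV. Regret Analysis

The reference distribution is at least $H$ rounds out of date. The usual analysis would charge $\sqrt{HT}$ for this delay, and the tilt must repay that charge. It is built from too few scalars to identify the recent losses. However, (4) is linear in the tilt and the losses are fixed in advance, so it is enough for the tilt to have nearly the right *mean*.

For the analysis, extend the game beyond round $T$ with zero losses. Fix an episode $s$, and let $\mathbb E_s$ denote expectation given everything before it. Write
$$V=\sum_x\pi(x)xx^\top,\qquad z_n(x)=\sum_{t\in\text{block }n}\langle x,\mu_t\rangle,\qquad Z=\sum_{n=1}^Lz_n .$$
These objects are fixed under $\mathbb E_s$. They satisfy $|z_n|\le q$, $|Z|\le H$ and $\sum_x\pi(x)\|x\|_{V^{-1}}^2=d$.

Order the action draws by round and then by agent. We have $V_n\succeq V/2\succeq\alpha I/2$ and $2/\alpha=N/(\eta d)$. Hence, conditionally on all earlier randomness,
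$$\mathbb E\hat\theta_t^i=\theta_t^i,\qquad\mathbb E\,\hat\theta_t^i\hat\theta_t^{i\top}\preceq V_n^{-1}\preceq2V^{-1}\preceq\frac N{\eta d}I,\qquad\|\hat\theta_t^i\|\le\frac N{\eta\sqrt d}.\tag{8}$$
In particular, every consensus input has magnitude at most $HN/\eta\le NT^2$, as required. The consensus accuracy and (1) give, for all $x\in\mathcal D$,
$$|\langle x,\tilde S_J-\hat S_J\rangle|\le1/T,\qquad|\langle x,y_s-S_{[1,L]}\rangle|\le1/T.\tag{9}$$

We use two forms of Bernstein's inequality.

* **(B1)** [21, Theorem 3.4]. Suppose martingale differences in $\mathbb R^d$ have norms at most $a$, and their conditional second moments sum to at most $v$. Then their sum has norm at most $\sqrt{2v\Lambda}+a\Lambda$ with probability at least $1-2e^{-\Lambda}$.
* **(B2)** [22, Theorem 2.10]. Suppose $Y_1,\dots,Y_m$ are i.i.d. and $\mathbb E|Y_1|^k\le2^{k-1}k!$ for all integers $k\ge2$. Then their average is within $\sqrt{8\Lambda/m}+2\Lambda/m$ of $\mathbb EY_1$ with probability at least $1-2e^{-\Lambda}$.

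**Theorem IV.1.** *Under Assumptions 1 and 2, for every block $n$ and every $x\in\mathcal D$,*
$$\Big|\mathbb E_s\psi_n(x)-8\eta\sum_{j\le n-2}z_j(x)\Big|\le\frac\eta{2N}\|x\|_{V^{-1}}^2+\frac2T .$$

*Proof.* For $n\le2$ the left side is zero, so let $n\ge3$. Put $A=8\eta\sum_{J\in\mathcal J_n}\langle x,\hat S_J\rangle$. Clipping is 1-Lipschitz and $8\eta\Lambda\le1$, so (9) gives $|\psi_n(x)-\operatorname{clip}(A)|\le1/T$. By Lemma III.2, $A=A_1+A_2+A_3$, where
$$A_1=8\eta\sum_{j\le n-2}z_j(x),\qquad A_2=8\eta\langle x,S_{[1,n-2]}\rangle-A_1,\qquad A_3=8\eta\sum_{J\in\mathcal J_n}\langle x,\hat S_J-S_J\rangle .$$
By (8), $\mathbb E_sA_2=0$. The vectors $\xi_{J,l}$ are drawn after $S_J$ is determined and satisfy $\mathbb E\xi\xi^\top=I$, so $\mathbb E_sA_3=0$. Thus $\mathbb E_sA=A_1$, and it remains to bound the effect of clipping.

We have $|A_1|\le8\eta H\le1/16$, and $(u-1/8)_+\le2u^2$ for all $u\ge0$. Therefore
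$$|\operatorname{clip}(A)-A|=(|A|-\tfrac14)_+\le2A_2^2+(|A_3|-\tfrac1{16})_+.\tag{10}$$

*Sampling error.* The variable $A_2$ is a sum of at most $HN$ martingale differences. By (8) and $\eta H\le1/512$,
$$2\,\mathbb E_sA_2^2\le\frac{256\eta^2H}N\|x\|_{V^{-1}}^2\le\frac\eta{2N}\|x\|_{V^{-1}}^2.\tag{11}$$

*Sketching error.* Fix $J\in\mathcal J_n$, and let $\ell=q|J|\le1/\eta$ be its number of rounds. Apply (B1) to the differences $(\hat\theta_t^i-\theta_t^i)/N$. By (8), we may take $a=2/(\eta\sqrt d)$ and $v=\ell/\eta$. By (1), the mean of $S_J$ has norm at most $\ell\le\sqrt{\ell/\eta}$. Since $\Lambda\geq6$, with probability at least $1-2e^{-\Lambda}$,
$$\|S_J\|\le2\sqrt{\Lambda\ell/\eta}+\frac{2\Lambda}{\eta\sqrt d}.\tag{12}$$

Even moments of a sum of random signs are at most the corresponding Gaussian moments. For unit vectors $u,u'$, the Cauchy–Schwarz inequality thus gives
$$\mathbb E|\langle u,\xi\rangle\langle u',\xi\rangle|^k\le(2k-1)!!\le2^{k-1}k! .$$
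Condition on $S_J$ and apply (B2), using $m_J\ge\Lambda$ and $\|x\|\le\sqrt d$. With probability at least $1-2e^{-\Lambda}$,
$$|\langle x,\hat S_J-S_J\rangle|\le5\sqrt{\Lambda d/m_J}\,\|S_J\|.\tag{13}$$

The number of virtual actions is proportional to the length of the interval, so $d\ell/m_J=dq/b\le H$ at every scale. Also $m_J\ge b$. If (12) and (13) hold for all of the at most $\Lambda$ intervals in $\mathcal J_n$, then
$$|A_3|\le8\eta\Lambda\Big(10\Lambda\sqrt{H/\eta}+\frac{10\Lambda^{3/2}}{\eta\sqrt b}\Big)=80\Lambda^2\sqrt{\eta H}+\frac{80\Lambda^{5/2}}{\sqrt b}\le\frac{160}{\sqrt{C_0}}\le\frac1{16}.$$
This event fails with probability at most $4de^{-\Lambda}$. On every outcome, (6) and (8) give $|\langle x,\hat S_J-S_J\rangle|\le2d\ell N/\eta$, and hence $|A_3|\le16dNH\le16dNT$. Consequently,
$$\mathbb E_s(|A_3|-\tfrac1{16})_+\le64d^2NTe^{-\Lambda}\le1/T.$$
Combining this with (10), (11) and the consensus error proves the theorem. ∎

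We can now state the main result.

**Theorem IV.2.** *Under Assumptions 1 and 2, MA-TEW with a $(\tau,c)$-consensus procedure satisfies*
$$R(T)=O\Big(\sqrt{(q+d/N)\,T\log K}+(q+cd\Lambda)\Lambda^4\log K\Big),\qquad q=O(\tau+c\Lambda^6).\tag{14}$$
*In particular, for every $B\ge1$:*

*(a) With $k$ edge-disjoint spanning trees of depth at most $h$,*
$$R(T)=\tilde O\Big(\sqrt{(h+d/N)T}+\frac d{kB}\Big).$$
*On every connected graph, this gives $\tilde O(\sqrt{(\Delta+d/N)T}+d/B)$.*

*(b) With accelerated gossip,*
$$R(T)=\tilde O\Big(\sqrt{(\rho^{-1/2}+d/N)T}+\frac d{B\sqrt\rho}\Big).$$

**Remark IV.1.** For $B\ge d$, the last term in (b) can be dropped, because $R(T)\le2T$ and $\min\{T,\rho^{-1/2}\}\le\sqrt{\rho^{-1/2}T}$. The result then matches the lower bound of [2]. When the bandwidth is large enough that $L=1$, the tilt vanishes, and blocked exponential weights already closes this gap. The tilt is what makes small $B$ possible.

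**Remark IV.2.** With a breadth-first tree and $B\ge\Lambda^7$, we have $q=O(\Delta)$. The leading term of (14) is then $O(\sqrt{(\Delta+d/N)T\log K})$, with no further logarithms.

The proof compares two quantities in each episode. Term I is the loss that an agent incurs, and Term II is the increment of the exponential-weights potential. The delay can lower Term II by $4\eta\,\mathrm{Var}_\pi(Z)$, which may be of order $\eta H^2$. The tilt lowers Term I by the same amount.

*Proof of Theorem IV.2.* **Term I.** By (4),
$$p_nz_n=\pi z_n-\mathrm{Cov}_\pi(\psi_n,z_n).$$
Let $\epsilon_n=\mathbb E_s\psi_n-8\eta\sum_{j\le n-2}z_j$. Theorem IV.1 yields
$$|\mathrm{Cov}_\pi(\epsilon_n,z_n)|\le2q\,\pi|\epsilon_n|\le q(\eta d/N+4/T).$$
There are at most $3L$ pairs $(j,n)$ with $|j-n|\le1$, and each has $\mathrm{Cov}_\pi(z_j,z_n)\le q^2$. Expanding the variance of $Z$ therefore gives
$$2\sum_n\sum_{j\le n-2}\mathrm{Cov}_\pi(z_j,z_n)\ge\mathrm{Var}_\pi(Z)-3qH .$$
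It follows that, for every agent $i$,
$$\mathbb E_s\sum_{t\in\text{episode }s}\langle x_t^i,\mu_t\rangle\le\pi Z-4\eta\,\mathrm{Var}_\pi(Z)+\eta H\Big(12q+\frac dN\Big)+\frac{4H}T.\tag{15}$$

**Term II.** Define
$$\Phi_s=-\frac1\eta\log\sum_xw(x)e^{-\eta\langle x,y_s\rangle}.$$
Fix $x$ and put $Y=\eta\langle x,\hat\theta_t^i\rangle/N$. By (8), $|Y|\le1$. We use $e^u\le1+u+u^2$ for $|u|\le1$. Conditionally on all earlier randomness,
$$\mathbb Ee^{-Y}\le\exp\Big(-\frac\eta N\langle x,\theta_t^i\rangle+\frac{2\eta^2}{N^2}\|x\|_{V^{-1}}^2\Big).$$
The right side is fixed under $\mathbb E_s$. Iterating over the $HN$ draws gives
$$\mathbb E_se^{-\eta\langle x,S_{[1,L]}\rangle}\le e^{-\eta Z(x)+v(x)},\qquad v(x)=\frac{2\eta^2H}N\|x\|_{V^{-1}}^2\le\eta H .$$

Let $u(x)=\eta(Z(x)-wZ)$. Then $wu=0$, $|v-u|\le3\eta H\le1$ and $0\le v\le1/2$. Hence
$$w\,e^{v-u}\le1+wv+2w(v^2)+2w(u^2)\le1+2wv+2\eta^2\mathrm{Var}_w(Z).$$
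Since $w\le2\pi$, we have $wv\le4\eta^2Hd/N$ and $\mathrm{Var}_w(Z)\le w\big((Z-\pi Z)^2\big)\le2\mathrm{Var}_\pi(Z)$. Also, $wZ\ge\pi Z-2\alpha H=\pi Z-4\eta Hd/N$. Jensen's inequality and (9) now give
$$\mathbb E_s\Phi_s\ge wZ-\frac1\eta\log\big(w\,e^{v-u}\big)-\frac1T\ge\pi Z-4\eta\,\mathrm{Var}_\pi(Z)-\frac{12\eta Hd}N-\frac1T.\tag{16}$$

**Summation.** By (3), the increments $\Phi_s$ telescope over the odd episodes, and separately over the even episodes. For every $x_\star\in\mathcal D$,
$$\sum_s\Phi_s\le\frac{2\log K}\eta+\sum_s\langle x_\star,y_s\rangle .$$
By (8) and (9), $\mathbb E_s\langle x_\star,y_s\rangle\le Z(x_\star)+1/T$. There are at most $T$ episodes, of total length at most $2T$. The variance terms in (15) and (16) cancel, and we obtain
$$R(T)\le\frac{3\log K}\eta+26\eta T\Big(q+\frac dN\Big)+10.\tag{17}$$
This inequality also holds when $\eta<1/T$, since then $R(T)\le2T\le3(\log K)/\eta$.

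Substitute (2) into (17). The third entry of the minimum contributes $O(d\log K/N)$. It is absorbed by the first term of (14), because $R(T)\le2T$ and $\min\{T,u\}\le\sqrt{uT}$ for $u\ge0$.

The definition of $b$ gives $q=O(\tau+c\Lambda^6)$. It also gives $1\le\tau\le c\Lambda b$, so $q\le3c\Lambda b$ and
$$H\le q+2qd/b\le q+6cd\Lambda .$$
This proves (14). Parts (a) and (b) follow from Lemma III.1, after the additive $q$ is absorbed in the same way. ∎

**Remark IV.3.** Newman's argument [23] removes the common seed. Let each agent replace its observation by a random sign with the same mean. This preserves (8), and hence the whole proof. The signs can be viewed as entries of a table in $\{\pm1\}^{N\times T\times K}$ drawn in advance.

For each table and each $(i,t,x)$, consider the probability that $x_t^i=x$ as a function of the seed. By Hoeffding's inequality and a union bound, some fixed list of $O(NK^3T^3)$ seeds reproduces the means of all these functions within $1/(KT)$. Using a uniform seed from this list changes the regret by at most one. One agent draws its index and floods it before the algorithm starts, at an additional cost of $O(\Delta+\log(NKT))$. This step is nonconstructive.

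## V. Lower Bounds and the Effect of the Network

We now show that each term is needed, and compare the resulting rates on different graphs. The first two terms below follow from standard arguments (compare [2], [10]). The third is the price of bandwidth.

**Theorem V.1.** *Let $d\ge2$ and $\mathcal D=\{e_1,\dots,e_d\}$. Take any cut of $G$, with $\kappa$ edges and $\phi N$ agents on its smaller side. For every algorithm, including those with a common seed, there are losses satisfying Assumption 1 such that*
$$R(T)=\Omega\Big(\min\{T,\sqrt{\Delta T}\}+\min\{T,\sqrt{dT/N}\}+\phi\min\Big\{T,\frac d{\kappa B}\Big\}\Big).$$

*Proof.* It suffices to prove each bound separately. A bound that holds on average over random losses also holds for some fixed losses.

*Distance.* Choose two nodes at distance $\Delta$. Every agent is at distance at least $\lceil\Delta/2\rceil$ from one of them. So one of the two, call it $o$, has at least $N/2$ agents that far away.

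Let $\ell=\min\{T,\lceil\Delta/2\rceil\}$ and $m=\lfloor T/\ell\rfloor$. In the $j$-th of $m$ consecutive periods of $\ell$ rounds, give the distant agents the loss vector $\sigma_j(e_1-e_2)$, where the $\sigma_j$ are independent uniform signs. All other losses are zero. The actions of $o$ in period $j$ are independent of $\sigma_j$, so its expected loss is zero. Comparing with the better of $e_1$ and $e_2$, its expected regret is at least
$$\frac\ell2\,\mathbb E\Big|\sum_{j\le m}\sigma_j\Big|\ge\frac\ell2\sqrt{m/3}=\Omega(\sqrt{\ell T}).$$

*Bandit feedback.* We use the construction in [24, Theorem 5.1 and its proof]. It hides a random best arm, given which the loss vectors are i.i.d. in $\{0,1\}^d$. Any player with $n$ pulls then has expected regret at least $\frac1{20}\min\{n,\sqrt{dn}\}$.

Take $n=NT$ and deal $N$ of these vectors to the agents in each round. A single player can simulate the network. Given the hidden arm and the past, $\theta_t^i$ and $\mu_t$ have the same mean. The player's expected regret is therefore the sum of the agents' expected regrets. Dividing by $N$ gives the second bound.

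*Bandwidth.* There is a constant $c_0>0$ such that deciding whether two sets $X,Y\subseteq\{1,\dots,d\}$ intersect requires $c_0d$ bits of two-party communication, even with public randomness and error probability $1/3$ [25]. Put
$$T_0=\min\{T,\lfloor c_0d/(4\kappa B)\rfloor\}.$$
We may assume $T_0\ge1$ and $\lceil\log_2d\rceil+2<c_0d/2$. Otherwise the third term is $O(1)$, and the first term dominates it.

During the first $T_0$ rounds, give $\phi N$ agents on one side of the cut the loss vector $-\mathbf 1_X$. Give $\phi N$ agents on the other side the vector $-\mathbf 1_Y$. All other losses are zero. In each of these rounds, arms in $X\cap Y$ have global loss $-2\phi$, and all others have global loss at least $-\phi$.

Suppose that $R(T)\le\phi T_0/3$ for all $X,Y$. Fix an agent on the first side. If the sets intersect, its action in a uniformly random round $t\le T_0$ lies in $X\cap Y$ with probability at least $2/3$. Two parties holding $X$ and $Y$ can simulate these rounds with $2\kappa BT_0\le c_0d/2$ bits. They can then test whether this action lies in both sets with $\lceil\log_2d\rceil+2$ more bits. This decides the intersection problem with fewer than $c_0d$ bits, a contradiction. ∎

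For $K\ge d\ge2$, let $R^\star(T)$ be the minimax regret on $G$, for the worst action set in $\mathbb R^d$ with at most $K$ elements.

**Corollary V.2.** *For every $B\ge1$:*

*(a) If $G$ has a cut with $O(1)$ edges and $\Omega(N)$ agents on each side, then for all $T$,*
$$R^\star(T)=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{(\Delta+d/N)T}+\frac dB\Big\}\Big).$$

*(b) On every connected graph, $R^\star(T)=\tilde\Theta(\min\{T,\sqrt{(\Delta+d/N)T}\})$ whenever $T\ge\dfrac{d^2}{B^2(\Delta+d/N)}$.*

*(c) On the complete graph, the rate in (b) holds for all $T$.*

*Proof.* Parts (a) and (b) combine Theorems IV.2(a) and V.1 with $R(T)\le2T$.

For (c), form $k=\lfloor N/2\rfloor$ disjoint pairs of nodes $(u_i,v_i)$. Tree $i$ is rooted at $u_i$. It contains the edge $u_iv_i$, the edges $u_iu_j,v_iv_j$ for $j>i$, and the edges $u_iv_j,v_iu_j$ for $j<i$. If a node is unpaired, attach it to the root of each tree. These are $k$ edge-disjoint spanning trees of depth at most two. The additive term in Theorem IV.2(a) is then $\tilde O(d/N)$, and $\min\{T,d/N\}\le\sqrt{dT/N}$. ∎

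Part (a) covers paths, cycles, and two equal clusters joined by a few links. Such a graph exists for every $3\le\Delta\le N-1$: take a path of length $\Delta$ and attach the remaining nodes evenly to the two neighbors of its endpoints. Thus the bound $\tilde O(\sqrt{(\Delta+d/N)T}+d/B)$, capped at $2T$, cannot be improved as a function of these parameters, except in its logarithmic factors.

## VI. Conclusion

We determined the minimax regret of distributed adversarial linear bandits up to logarithmic factors, including its dependence on the link capacity. The algorithm carries the scalar consensus of [1] over to adversarial losses by separating the actions that agents compare from the actions that they play. One bit per link and round then preserves the full speedup in the number of agents, at an additive cost that is nearly linear in the dimension.

The guarantees concern expected regret against losses fixed in advance, and the algorithm enumerates the action set. Adaptive adversaries and efficient versions for large action sets remain open. So does the exact cost of bandwidth at short horizons on graphs such as grids and sparse expanders, where Theorems IV.2 and V.1 need not match.
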